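# Multi-Relay Transmission with Deadline Constraint: The Worst-Case Gain of Mutual-Information Accumulation and the Hardness of Attaining It

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the delivery of a message by a deadline in a slotted network of $N$ nodes. The relays decode and forward, receivers accumulate mutual information, transmitters do not beamform, and the SNRs of all slots are known. We compare this protocol with store-and-forward routing that may divide the message and time-share the slots, whose optimum is given by a convex program. For equal energy and deadline, and for every fading sequence, accumulation multiplies the deliverable message size by at most $G_N=(1+o(1))\log N$. The factor $G_N$ is exact for every $N$ and equals $4/3$ for one relay. For a message of fixed size, a single shortest route is within $O(\log N)$ of the minimum energy. No polynomial-time algorithm improves these guarantees by more than a factor $O(\log\log N)$, unless 3-SAT instances of size $s$ can be decided in randomized time $2^{\widetilde O(\sqrt s)}$. This holds already for static reciprocal channels with arbitrary link gains. Finally, for i.i.d. finite-state fading and long deadlines, routing needs only causal channel knowledge to approach the factor $G_N$.**

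## I. Introduction

A source must deliver a message to a destination within $K$ slots. Any node that has decoded the message may forward it, and every receiver decodes jointly from all the packets it has heard. This is known as *mutual-information accumulation* (MIA). For one relay and full channel state information (CSI), Ho, Tan and Sun [1] minimized the sum energy by solving one convex problem for each slot in which the relay might decode.

With many relays, this approach has to search over the decoding times of all nodes. Two questions then decide the value of MIA: how much can it gain over ordinary routing, and how much of that gain can an efficient scheduler obtain? In the worst case over link SNRs, we answer the first exactly. We answer the second up to a factor $O(\log\log N)$, under a complexity assumption. Our results are as follows.

(i) For every fading sequence, energy budget and deadline, routing with message division and time sharing delivers at least a fraction $1/G_N$ of what the best MIA schedule delivers. Here $G_3=4/3$ and $G_N=(1+o(1))\log N$, and static channels show that $G_N$ cannot be lowered. For an undivided message of $B$ nats, a single route uses at most $G_N(e^B-1)/B$ times the minimum energy (Theorem 1).

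(ii) A polynomial-time approximation of the best MIA schedule within $c\log N/\log\log N$, for a certain constant $c>0$, would decide 3-SAT in randomized time $2^{\widetilde O(\sqrt s)}$. This holds for static reciprocal channels, both for the energy at any fixed message size and for the message size at a given energy (Theorem 2).

(iii) For i.i.d. fading with finitely many states and a known law, a routing policy with causal CSI approaches the fraction $1/G_N$ in (i) as $K\to\infty$, with probability tending to one (Corollary 1).

*Literature Survey:* The one-relay problem with causal CSI was treated in [2]. Chen et al. [3] introduced minimum-energy accumulative routing and showed that the shortest path can be arbitrarily far from optimal. They also gave hardness results which, to our knowledge, rely on a cap on the energy of each node. No such cap is imposed here. For MIA, the problem is a linear program once the decoding order is fixed [4], and it can be solved by $O(2^N)$ runs of a greedy algorithm [5]. The polynomial-time methods for general networks in [3]–[5] are heuristics, and we know of no earlier guarantee that is sublinear in $N$. In [6], a unicast problem with MIA was shown to be NP-complete, and logarithmic inapproximability was obtained for broadcast and multicast. The gain of energy accumulation for broadcast in static planar networks, without a deadline, was bounded in [7].

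We borrow several tools. The use of only the strongest transmitter is from [1], and convex formulations of joint routing and resource allocation are standard [8]. The integral estimate in Lemma 1 is of the type associated with Cartan's lemma [9]. Our reduction uses the consistency graph of [10], random sampling as in [11], and blocks of about $\sqrt n$ clauses as in [12]. Bicliques in such graphs were studied in [13], [14]. We need a different sparsity property, because a schedule may spread its energy over any nodes and any range of distances.

## II. System Model

The network has $N\ge2$ half-duplex nodes, including the source $\mathsf S$ and the destination $\mathsf D$. The link from $u$ to $v$ has SNR $\gamma_k^{uv}\ge0$ at unit power in slot $k\in\{1,\dots,K\}$. The channel is *static* if $\gamma_k^{uv}$ does not depend on $k$, and *reciprocal* if $\gamma_k^{uv}=\gamma_k^{vu}$. Message sizes and energies are normalized by the number of channel uses in a slot. Logarithms are natural unless a base is shown, and $\widetilde O$ hides polylogarithmic factors.

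### A. Coding Scheme

As in [1], the nodes use independent Gaussian codebooks and do not know the channel phases when transmitting. If each node $u$ transmits with power $p_k^u$ during a fraction $\tau_k$ of slot $k$, a listening node $v$ gains the mutual information

$$R_k(v)=\tau_k\, I\Big(\sum_u p_k^u\gamma_k^{uv}\Big),\qquad I(x)\triangleq\log(1+x).\tag{1}$$

The energy spent is $\tau_kP_k$, where $P_k\triangleq\sum_u p_k^u$.

### B. Relaying Protocol

*1) Undivided message:* The message has $B>0$ nats and $\tau_k=1$. The decoding time $\kappa(v)$ is the first $k$ with

$$\sum_{l=1}^{k}R_l(v)\ge B,\tag{2}$$

and $\kappa(\mathsf S)=0$. Node $u$ may transmit only in slots $k>\kappa(u)$. The message is delivered if $\kappa(\mathsf D)\le K$. For $N=3$ this is the protocol of [1].

*2) Divided message:* The message is divided into finitely many parts. Each part is relayed as above, with its own size, slot fractions, powers and decoding times. The fractions assigned in any slot sum to at most one.

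*3) Routing:* Each transmission has one sender and one receiver, and the transmissions in a slot are time-shared. The receiver decodes the packet on its own, stores its contents, and may forward them in later slots. Nothing is overheard or accumulated.

## III. Scheduling with Full CSI

Section III-A states the problems. Section III-B constructs static networks with a large gain, and Section III-C shows that no fading sequence gives a larger one. Section III-D treats computational hardness. Proofs that are not in the text are in the Appendix.

### A. Optimization Problem

*Problem P0* asks for the infimum $J^\star(B)$ of the energy that delivers an undivided message of $B$ nats. It is the problem of [1] with any number of relays.

*Problem P1* asks for the supremum $B^\star(E)$ of the size of a message, possibly divided, that can be delivered with energy at most $E$.

*Problem P2* is the counterpart of P1 for routing. Consider the graph with vertices $(v,k)$, $0\le k\le K$. It has storage arcs $(v,k-1)\to(v,k)$ of unlimited capacity, and transmission arcs $(u,k-1)\to(v,k)$ for $u\ne v$, which carry flows $f_k^{uv}$. We let $B^{\mathrm r}(E)$ be the largest value of a flow from $(\mathsf S,0)$ to $(\mathsf D,K)$ such that, for some nonnegative $\tau_k^{uv}$ and $e_k^{uv}$,

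$$f_k^{uv}\le\tau_k^{uv}I\Big(\frac{\gamma_k^{uv}e_k^{uv}}{\tau_k^{uv}}\Big),\qquad\sum_{u,v}\tau_k^{uv}\le1,\qquad\sum_{k,u,v}e_k^{uv}\le E.\tag{3}$$

The first bound is read as zero when $\tau_k^{uv}=0$. Problem P2 is convex and has $O(KN^2)$ variables, so standard methods solve it to any fixed relative accuracy in polynomial time.

The simplest schedule for P0 is a *single route*. Let $\Delta$ be the minimum of $\sum 1/\gamma_k^{uv}$ over paths from $\mathsf S$ to $\mathsf D$ whose hops use strictly increasing slots. One shortest-path computation gives $\Delta$. Sending the whole message over each hop costs

$$J^{\mathrm r}(B)=(e^B-1)\Delta.\tag{4}$$

### B. Static Channel

The extremal networks will be lines. A *chain* of length $m\ge1$ consists of positions $0=z_0<z_1<\dots<z_m$ and weights $y_0,\dots,y_{m-1}\ge0$ such that

$$\sum_{i<j}\frac{y_i}{z_j-z_i}\ge1,\qquad j=1,\dots,m.\tag{5}$$

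Write $Y=\sum_iy_i$, and define

$$G_N\triangleq\sup\{z_m/Y:\ \text{chains of length }m\le N-1\}.\tag{6}$$

*Lemma 1:* We have $G_3=4/3$ and

$$(1-o(1))\log N\le G_N\le1+\log N+\log(2+2\log N).\tag{7}$$

Moreover, suppose a static network contains nodes $\mathsf S=0,1,\dots,L=\mathsf D$ with $\gamma^{ij}=1/(j-i)$ for $i<j$, and $K\ge L$. Then, for fixed $B$ and $L\to\infty$,

$$J^\star(B)\le(1+o(1))\,BL/\log L.\tag{8}$$

*Remark 1 (Every chain is a network):* Given a chain, take nodes $\mathsf S=0,\dots,m=\mathsf D$ with $\gamma^{ij}=1/|z_i-z_j|$, leave any other nodes isolated, and set $K=m$. Let node $i$ transmit in slot $i+1$ with power $\theta y_i$. As $\theta\to0$, (5) shows that an undivided message of $(1-o(1))\theta$ nats is delivered with energy $\theta Y$. Since $I(x)\le x$, routing spends at least one unit of energy per nat and per unit of distance. Thus $B^{\mathrm r}(\theta Y)\le\theta Y/z_m$, and also $\Delta=z_m$. In the limit, MIA gains a factor of at least $z_m/Y$, both in message size and in energy.

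### C. Fading Channel

We now let the SNRs be arbitrary. Theorem 1 rests on Lemma 2, which extracts a chain from any schedule.

Consider one delivered part of size $B$, and let $\mathcal U$ be the set of nodes that decode it, including $\mathsf S$. For $v\in\mathcal U$ and $1\le k\le\kappa(v)$, let $u_k(v)$ maximize $\gamma_k^{uv}$ among the nodes with $\kappa(u)<k$. Denote the maximum by $\widetilde\gamma_k(v)$. By (1),

$$R_k(v)\le\tau_kI\big(P_k\widetilde\gamma_k(v)\big).\tag{9}$$

*Lemma 2:* Let $\phi:\mathcal U\to\mathbb R$ with $\phi(\mathsf S)=0$, and let $c_1,\dots,c_K\ge0$. Suppose that

$$R_k(v)\,\big[\phi(v)-\phi(u_k(v))\big]\le c_k\tag{10}$$

for all $v\in\mathcal U$ and $1\le k\le\kappa(v)$. Then $\sum_kc_k\ge B\phi(\mathsf D)/G_N$.

*Theorem 1:* For every $N$, $K$ and sequence of SNRs, and all $E,B>0$,

$$B^{\mathrm r}(E)\le B^\star(E)\le G_N\,B^{\mathrm r}(E),\tag{11}$$

$$J^\star(B)\le J^{\mathrm r}(B)\le G_N\,\frac{e^B-1}{B}\,J^\star(B).\tag{12}$$

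For no $N$ can $G_N$ be replaced by a smaller constant in either bound, even for static reciprocal channels.

*Proof:* Decompose a solution of P2 into paths, and divide the time and energy of each arc among its paths in proportion to their flows. Treating each path as a part gives the first inequality in (11). The first inequality in (12) holds because a single route is feasible for P0. The last claim follows from Remark 1.

For the second inequality in (11), consider one part of size $B$. For each $v\in\mathcal U$ and $k\le\kappa(v)$ with $R_k(v)>0$, introduce an arc $u_k(v)\to v$ with flow $f_{k,v}\ge0$. Maximize the value of a flow from $\mathsf S$ to $\mathsf D$ on these arcs, subject to

$$\sum_v f_{k,v}/R_k(v)\le1,\qquad k=1,\dots,K.\tag{13}$$

This linear program is feasible and bounded. Its dual minimizes $\sum_kc_k$ subject to (10), $c_k\ge0$, $\phi(\mathsf S)=0$ and $\phi(\mathsf D)=1$. By strong duality and Lemma 2, some flow has value at least $B/G_N$.

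To realize this flow, let $u_k(v)$ transmit to $v$ with power $P_k$ during a fraction $\tau_kf_{k,v}/R_k(v)$ of slot $k$. By (9), this carries $f_{k,v}$ nats. By (13), the time used in slot $k$ is at most $\tau_k$ and the energy is at most $\tau_kP_k$. Each node $v$ receives only in slots up to $\kappa(v)$ and sends only afterwards, so it holds all data before forwarding them. Adding these solutions over the parts gives a feasible solution of P2, which proves (11).

For the second inequality in (12), take any feasible schedule for P0 and give the same arcs the lengths $1/\widetilde\gamma_k(v)$. Let $\phi(v)$ be the distance from $\mathsf S$ to $v$, which is finite by induction on $\kappa(v)$. The slots increase strictly along every path, so $\phi(\mathsf D)\ge\Delta$. By (9) and $I(x)\le x$, condition (10) holds with $c_k=P_k$. Lemma 2 gives $\sum_kP_k\ge B\Delta/G_N$, and (12) follows from (4). ■

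*Remark 2 (One relay):* In the network of [1], MIA delivers at most $4/3$ times as much data as routing with time sharing, whatever the fading, energy and deadline.

*Remark 3 (Linear accumulation):* Replace $I(x)$ by $x$, and take a static channel with $K=N-1$. Then P0 is minimum-energy accumulative routing [3] with arbitrary gains and no caps. It is also the minimum-delay problem of [5], with powers read as durations and SNRs as link capacities. The same proof shows that the worst-case ratio of the shortest path is exactly $G_N$ for both. Theorem 2 below also holds for both, with the same proof.

### D. Hardness of Approximation

We next show that it is hard to tell networks with a gain of order $\log N$ from networks with a gain of $O(\log\log N)$.

A *layered network* has layers $0,\dots,L$, with $\mathsf S$ alone in layer $0$ and $\mathsf D$ alone in layer $L$. Certain pairs of nodes in different layers are *linked*. Linked nodes in layers $i$ and $j$ have the static SNR $1/|i-j|$ in both directions, and all other SNRs are zero.

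The network is *$(t,w,w')$-sparse* if the following holds. For every set $W$ of at most $w$ nodes from distinct layers among $1,\dots,L$, at most $w'$ layers contain a node linked to $t$ or more nodes of $W$.

*Lemma 3:* Suppose a layered network is $(t,w,w')$-sparse, where $t$ and $w$ are positive integers. Let $M\ge\max\{w,2\}$ satisfy

$$\Big(\frac{12t}{w}+\frac{16w'}{M}\Big)\log_2L<\frac14.\tag{14}$$

Then, for any deadline, delivering a divided or undivided message of $B$ nats takes energy at least

$$\frac{BL}{24(1+\log M)}.\tag{15}$$

To construct such networks, we use the nearly linear PCP theorem [15] in the following form. There are a constant $\varepsilon\in(0,1)$ and a polynomial-time map from 3-SAT instances of size $s$ to 3-CNF formulas with $n$ clauses, $s\le n=\widetilde O(s)$. Satisfiable instances are mapped to satisfiable formulas. Unsatisfiable instances are mapped to formulas in which every assignment violates at least $\varepsilon n$ clauses.

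Given such a formula, set

$$\ell=\lceil\sqrt n\log^2n\rceil,\quad L=\lfloor e^{\varepsilon\ell/4}\rfloor,\quad t=\lceil\sqrt n\rceil,\quad w=n^2.\tag{16}$$

For each of the layers $1,\dots,L-1$, draw $\ell$ clauses independently and uniformly. The nodes of the layer are the assignments to the variables of these clauses that satisfy all of them, so there are at most $8^\ell$. Regard $\mathsf S$ and $\mathsf D$ as empty assignments. Link two nodes in different layers if they agree on all their common variables.

*Lemma 4:* Suppose every assignment violates at least $\varepsilon n$ clauses. Then the network is $(t,w,28w/\varepsilon)$-sparse with probability $1-o(1)$ as $n\to\infty$.

*Theorem 2:* There is a constant $c>0$ with the following property. Fix $B>0$. Suppose an algorithm, possibly randomized, estimates $J^\star(B)$ within a factor $c\log N/\log\log N$ for all large $N$, on static reciprocal networks with $K\le N$ and SNRs in $\{0,1,\frac12,\dots,\frac1N\}$.

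1) If it runs in polynomial time, then 3-SAT instances of size $s$ can be decided in randomized time $2^{\widetilde O(\sqrt s)}$.

2) If it runs in time $N^{O((\log N)^{1-\eta})}$ for a fixed $\eta\in(0,1)$, then they can be decided in randomized time $2^{O(s^{1-\eta/3})}$.

The same conclusions hold for an algorithm that estimates $B^\star(E)$, with $E$ as part of the input.

*Proof:* Construct the network above, add isolated nodes to reach $N=16^\ell$, and set $K=L$. This takes time $N^{O(1)}$. By (16),

$$\log N=\widetilde O(\sqrt s),\qquad\log L=\Theta(\log N),\qquad\log n=\Theta(\log\log N).$$

Suppose the formula is satisfiable. The restrictions of one satisfying assignment give one node in each layer, and these nodes are pairwise linked. By (8), $J^\star(B)\le2BL/\log L$ for large $n$.

Suppose it is unsatisfiable. With probability $1-o(1)$, Lemma 4 allows us to apply Lemma 3 with $M=n^3$, since the left side of (14) is then $O(\ell/n)=o(1)$. Every schedule for $B$ nats, divided or not, then has energy at least $BL/(100\log n)$.

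The two bounds differ by the factor $\log L/(200\log n)=\Theta(\log N/\log\log N)$. For small enough $c$, the algorithm therefore distinguishes the two cases. Substituting $\log N=\widetilde O(\sqrt s)$ in its running time gives 1) and 2).

For P1, take $E=\lceil2L/\log L\rceil$. Then $B^\star(E)\ge1$ in the first case, whereas $B^\star(E)\le100E\log n/L=O(\log n/\log L)$ in the second. ■

*Remark 4 (The assumption):* The Satisfiability Hypothesis states that 3-SAT has no algorithm with running time $2^{O(s^{1-\delta})}$ for any fixed $\delta>0$; see [16]. Its version for randomized algorithms excludes both 1) and 2), and a much weaker assumption excludes 1). We do not use the Exponential Time Hypothesis. The recently reported algorithms that refute it do not save a fixed power in the exponent [17].

The factor $(e^B-1)/B$ in (12) is a constant for fixed $B$. The next result shows that, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm for P0 has a polylogarithmic guarantee uniformly in $B$. For long messages, (11) is therefore the appropriate guarantee. The proof uses the observation of [6] that a long message forces a receiver to use all of its incoming links.

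*Proposition 1:* For every fixed $\eta\in(0,1)$, it is NP-hard to approximate P0 within $2^{(\log N)^{1-\eta}}$ on time-varying, not necessarily reciprocal, channels with $B=O(\log N)$.

## IV. A Routing Scheme with Causal CSI

Problem P2 uses the SNRs of future slots. For long deadlines this can be avoided, because routing can be pipelined. The policy below fixes its parameters from the channel statistics and then allocates time and power from the current SNRs only, as the heuristic of [1] does in most slots.

*Corollary 1:* Fix $N$, $P>0$ and $\delta>0$. Suppose the matrix of SNRs is i.i.d. over slots and takes finitely many values with known probabilities. There are message sizes $B_K$ and routing policies with causal CSI that spend energy at most $KP$ such that, with probability tending to one as $K\to\infty$, the message is delivered by the deadline and

$$B_K\ge(1-\delta)\,B^\star(KP)/G_N.\tag{17}$$

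Here $B^\star(KP)$ is the optimum with MIA and full CSI for the realized SNRs.

## V. Conclusion

For decode-and-forward relaying without beamforming, the largest factor by which MIA increases the deliverable message size over routing is exactly $G_N=(1+o(1))\log N$. Fading and deadlines do not increase it. Unless 3-SAT has a randomized algorithm with running time $2^{\widetilde O(\sqrt s)}$, the worst-case guarantee of routing is within $O(\log\log N)$ of that of any polynomial-time MIA scheduler.

We have not closed this last factor, nor determined whether quasi-polynomial time allows a constant ratio. The hardness result uses arbitrary link gains and does not cover planar networks with pure path loss.

## Appendix

### A. Proof of Lemma 1

Condition (5) is invariant under a common scaling of the positions and weights, so for the upper bounds we take $z_m=1$.

If $m=1$, then $Y\ge1$. If $m=2$ and $z_1=z$, then (5) reads $y_0\ge z$ and $(1-z)y_0+y_1\ge1-z$. Hence $Y\ge z^2+1-z\ge3/4$. Equality holds at $z=y_0=1/2$ and $y_1=1/4$, so $G_3=4/3$.

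For the upper bound in (7), we may assume $Y\le1$. For $x\in(z_{j-1},z_j]$, condition (5) implies

$$\sum_{i:\,z_i<x}\min\Big\{1,\frac{y_i}{x-z_i}\Big\}\ge1.$$

Integrating over $(0,1]$ and using concavity gives

$$1\le\sum_iy_i\Big(1+\log\frac1{y_i}\Big)\le Y\Big(1+\log\frac mY\Big).$$

Thus $g=1/Y$ satisfies $g\le1+\log N+\log g$. Since $\log g\le g/2$, we have $g\le2+2\log N$. Substituting this into $\log g$ gives the bound.

For the lower bound, let $H_j=\sum_{l=1}^j1/l$, and take $z_j=j$ and $y_i=1/H_{i+1}$. For $i<j$ we have $y_i\ge1/H_j$, so (5) holds. Also $Y=(1+o(1))m/\log m$. Taking $m=N-1$ completes (7).

For (8), let node $i$ transmit in slot $i+1$ with power $p_i=e^{B/H_{i+1}}-1$. By concavity, $I(p_i/d)\ge I(p_i)/d$ for $d\ge1$. Hence node $j$ has decoded by the end of slot $j$, because

$$\sum_{i<j}I\Big(\frac{p_i}{j-i}\Big)\ge\sum_{i<j}\frac{B}{H_{i+1}(j-i)}\ge B.$$

The energy is $\sum_{i=1}^L(e^{B/H_i}-1)=(1+o(1))BL/\log L$. ■

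### B. Proof of Lemma 2

We may assume $\phi(\mathsf D)>0$. Define $\bar\phi_k=\max\{\phi(v):\kappa(v)\le k\}$ for $0\le k\le K$. Let $0=z_0<\dots<z_m$ be the distinct values of this nondecreasing sequence. Then $1\le m\le N-1$ and $z_m\ge\phi(\mathsf D)$. For $i<m$, put

$$y_i=\frac1B\sum_{k:\,\bar\phi_{k-1}=z_i}c_k.$$

For $j\ge1$, let $v_j$ be a node with $\phi(v_j)=z_j$ that decodes in the first slot in which $\bar\phi_k=z_j$. Every $k\le\kappa(v_j)$ has $\bar\phi_{k-1}=z_i$ for some $i<j$. For this $i$ we have $\phi(u_k(v_j))\le z_i$, so (10) gives $R_k(v_j)\le c_k/(z_j-z_i)$.

Summing over $k\le\kappa(v_j)$ and using (2), we obtain (5). Thus $(z,y)$ is a chain, and (6) gives $\sum_kc_k\ge BY\ge Bz_m/G_N$. ■

### C. Proof of Lemma 3

The bound (15) is linear in $B$, so it suffices to treat one part, whose size we call $B$.

*1) The advancing front.* Let $0=z_0<\dots<z_m=L$ be the successive values of the highest layer that contains a node that has decoded. Let $v_j$ be a node of layer $z_j$ that decodes first, and put $b_j=z_j-z_{j-1}$. The node $v_j$ decodes from transmissions of layers $i\le z_{j-1}$ only. Below, all pairs $(i,j)$ satisfy $i\le z_{j-1}$, and we write $d_{ij}=z_j-i\ge b_j$.

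For $i<L$, let $By_i$ be the energy spent by layer $i$. Let $By_{ij}\le By_i$ be the energy spent by its nodes that are linked to $v_j$. By (2) and $I(x)\le x$,

$$\sum_i y_{ij}/d_{ij}\ge1,\qquad j=1,\dots,m.\tag{18}$$

Put $Y=\sum_iy_i$ and $\lambda=1/(4(1+\log M))$. We assume $Y\le\lambda L/6$ and derive a contradiction, which proves (15).

Call $(i,j)$ *far* if $d_{ij}>M\max\{y_i,b_j\}$, and define

$$Q=\sum_{(i,j)\text{ far}}\frac{y_{ij}b_j}{d_{ij}}.$$

*2) Pairs with $d_{ij}\le Mb_j$.* Let $F_j(x)=\sum_{i:\,d_{ij}\le x}y_i$. Call $j$ *heavy* if $F_j(x)>\lambda x$ for some $x>0$. Such an $x$ is at least $b_j$. The interval $[z_j-x,z_j]$ therefore contains $(z_{j-1},z_j]$, and the layers in it have total weight $\sum y_i>\lambda x$.

Choose one such interval for each heavy $j$. A minimal subfamily with the same union covers each point at most twice. Hence

$$\sum_{j\text{ heavy}}b_j\le2Y/\lambda.$$

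If $j$ is not heavy, integration by parts gives

$$\sum_{i:\,d_{ij}\le Mb_j}\frac{y_i}{d_{ij}}=\frac{F_j(Mb_j)}{Mb_j}+\int_{b_j}^{Mb_j}\frac{F_j(x)}{x^2}\,dx\le\lambda(1+\log M)=\frac14.$$

*3) Pairs with $d_{ij}\le My_i$.* Call $j$ *crowded* if $\sum_{i:\,d_{ij}\le My_i}y_i/d_{ij}\ge1/4$. Define

$$\Psi(x)=\sum_{i:\,0<x-i\le My_i}\min\Big\{1,\frac{y_i}{x-i}\Big\}.$$

If $j$ is crowded, then $\Psi\ge1/4$ on $(z_{j-1},z_j]$. Since $\int\Psi=Y(1+\log M)$,

$$\sum_{j\text{ crowded}}b_j\le Y/\lambda.$$

The indices that are neither heavy nor crowded thus have $\sum b_j\ge L-3Y/\lambda\ge L/2$. For each of them, the far pairs contribute at least $1/2$ to (18). Therefore

$$Q\ge L/4.\tag{19}$$

*4) Far pairs.* Group the far pairs according to the integers $r$ and $q$ for which

$$2^r<d_{ij}\le2^{r+1},\qquad q2^r<z_j\le(q+1)2^r.$$

Since $2\le M<d_{ij}\le L$, we have $1\le r<\log_2L$. Fix $r$ and $q$. Every pair in this group has $y_i,b_j<2^{r+1}/M$ and $(q-2)2^r<i<q2^r$. Let $Y_{r,q}$ be the sum of $y_i$ over this range of $i$.

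Let $\mathcal J$ be the set of $j$ with $z_j$ in the above window and $b_j<2^{r+1}/M$. The intervals $(z_{j-1},z_j]$ are disjoint, so $\sum_{j\in\mathcal J}b_j\le2^{r+1}$. We can therefore define a random draw that returns $v_j$ with probability $b_j/2^{r+1}<1/w$ for each $j\in\mathcal J$, and otherwise returns nothing. For a node $u$, let $\rho_u$ be the probability that the draw returns a node linked to $u$.

We claim that at most $2w'$ layers contain a node with $\rho_u\ge3t/w$. Take such a node and make independent draws. Until $t$ distinct neighbors of $u$ have appeared, each draw produces a new one with probability at least $2t/w$. The expected number of draws needed is thus at most $w/2$. By Markov's inequality, the first $w$ draws contain $t$ distinct neighbors with probability at least $1/2$. The $v_j$ lie in distinct layers, so by sparsity this happens for nodes of at most $w'$ layers in every outcome. Taking expectations proves the claim.

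The sum $\sum_{j\in\mathcal J}y_{ij}b_j$ is at most $2^{r+1}y_i$ times the largest $\rho_u$ in layer $i$. Using $\rho_u\le1$ in the exceptional layers, the group contributes to $Q$ at most

$$2\Big(\frac{3t}{w}Y_{r,q}+2w'\,\frac{2^{r+1}}{M}\Big).$$

For fixed $r$, there are at most $2L/2^r$ values of $q$, and $\sum_qY_{r,q}\le2Y\le2L$. Summing over $q$ and $r$ and using (14),

$$Q\le L\Big(\frac{12t}{w}+\frac{16w'}{M}\Big)\log_2L<\frac L4.$$

This contradicts (19). ■

### D. Proof of Lemma 4

Call layers $1,\dots,L-1$ *inner*. A layer *misses* a set of clauses if it draws none of them. An inner layer misses a fixed set of at least $\varepsilon n/2$ clauses with probability at most $e^{-\varepsilon\ell/2}$.

*1) Any $t-1$ inner layers cover most clauses.* The probability that some $t-1$ inner layers all miss a common set of at least $\varepsilon n/2$ clauses is at most

$$2^n\big(Le^{-\varepsilon\ell/2}\big)^{t-1}\le2^ne^{-\varepsilon\ell(t-1)/4}=o(1).$$

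Let $\mathcal A$ be the complementary event.

*2) Any $t-1$ nodes conflict on many clauses.* Let $T$ be a set of $t-1$ nodes from distinct inner layers. Let $Z(T)$ be the set of clauses that contain a variable to which two nodes of $T$ give different values.

Form an assignment that agrees with the nodes of $T$ on every variable on which they do not conflict. It satisfies each clause that is drawn in a layer of $T$ and lies outside $Z(T)$. It must violate at least $\varepsilon n$ clauses, so on $\mathcal A$ we have $|Z(T)|\ge\varepsilon n/2$.

A node linked to all of $T$ cannot assign a variable on which two nodes of $T$ conflict. Its layer therefore misses $Z(T)$.

*3) Few layers miss these sets.* Specify an inner node by its layer and its rank within the layer, in lexicographic order. Fix such a specification of a set $W_0$ of at most $w$ nodes from distinct inner layers. Condition on the clauses of these layers, and discard the specification if one of its nodes does not exist.

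Call any other inner layer *exceptional* if it misses $Z(T)$ for some $T\subseteq W_0$ with $|T|=t-1$ and $|Z(T)|\ge\varepsilon n/2$. Conditionally, the layers are exceptional independently, each with probability at most $w^te^{-\varepsilon\ell/2}$.

By (16), $w^t\le e^{\varepsilon\ell/8}$ for large $n$. With $h=\lceil24w/\varepsilon\rceil$, the probability of $h$ or more exceptional layers is thus at most

$$\big(Lw^te^{-\varepsilon\ell/2}\big)^h\le e^{-\varepsilon\ell h/8}\le e^{-3\ell w}.$$

There are at most $(L8^\ell)^w\le16^{\ell w}$ specifications, and $\log16<3$. Hence, with probability $1-o(1)$, the event $\mathcal A$ holds and every $W_0$ has fewer than $h$ exceptional layers.

On this event, let $W$ be as in the definition of sparsity, and put $W_0=W\setminus\{\mathsf D\}$. A node linked to $t$ nodes of $W$ is linked to at least $t-1$ nodes of $W_0$. By step 2), its layer is exceptional, or is a layer of $W_0$, or is layer $0$ or $L$. There are at most $h+w+2\le28w/\varepsilon$ such layers. ■

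### E. Proof of Proposition 1

Given a monotone Boolean formula, let $\mu\ge1$ be the smallest number of variables that must be true to satisfy it. For every fixed $\eta>0$, it is NP-hard to approximate $\mu$ within $2^{(\log s)^{1-\eta}}$, where $s$ is the size of the formula [18].

Write the formula as a circuit with $n$ inputs, AND and OR gates of fan-in two, and $m$ wires entering gates. The nodes are $\mathsf S$, the inputs and the gates, and $\mathsf D$ is the output gate. Set $A=m(n+2)$ and $B=2\log A$.

Only one directed link has nonzero SNR in each slot. In the first $n$ slots, these are the links from $\mathsf S$ to the inputs, with SNR $A^2-1$. The next $m$ slots hold the wires in topological order. A wire has SNR $m(A^2-1)$ if it enters an OR gate, and $m(A-1)$ if it enters an AND gate.

An input decodes exactly when its slot has power at least one. Power $1/m$ on a wire gives $B$ nats to an OR gate and $B/2$ nats to an AND gate. Hence $J^\star(B)\le\mu+1\le n+1$.

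Decoding an AND gate from one wire costs $(A+1)/m>n+2$. In any schedule of energy at most $n+2$, a gate therefore decodes only if it is true when the decoded inputs are set to true and the others to false. This gives $\mu\le J^\star(B)\le\mu+1\le2\mu$. The factor two and the change from $s$ to $N$ are absorbed by applying [18] with $\eta/2$. ■

### F. Proof of Corollary 1

Let state $h$ have probability $\pi_h>0$ and SNRs $\gamma_h^{uv}$. Give each link the capacity

$$\sum_h\pi_h\tau_h^{uv}I\big(\gamma_h^{uv}e_h^{uv}/\tau_h^{uv}\big).$$

Let $C$ be the largest value of a flow from $\mathsf S$ to $\mathsf D$, over nonnegative allocations with $\sum_{u,v}\tau_h^{uv}\le1$ and $\sum_{h,u,v}\pi_he_h^{uv}\le P$.

Fix $\eta\in(0,1)$ and divide time into blocks of $\lfloor\sqrt K\rfloor$ slots. By Hoeffding's inequality, with probability tending to one, every state has relative frequency within $(1\pm\eta)\pi_h$, both in every complete block and over all $K$ slots. We work on this event.

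Take an optimal solution of P2 with $E=KP$. Sum its times and energies over the slots in state $h$, and divide by $(1+\eta)K\pi_h$. The resulting allocation is admissible for $C$. The function $\tau I(\gamma e/\tau)$ is concave and homogeneous, and hence superadditive. It follows that $B^{\mathrm r}(KP)\le(1+\eta)KC$.

The causal policy uses the times and energies that attain $C$, divided by $1+\eta$. It stops if the budget would be exceeded, which does not happen on our event. In every complete block, each link offers at least $(1-\eta)/(1+\eta)$ times its nominal capacity per slot. Decompose the flow into paths of at most $N-1$ hops, and advance the data by one hop per block. Fewer than $N$ blocks are lost in the pipeline, so the policy delivers a predetermined amount

$$B_K=(1-o(1))\,\frac{1-\eta}{1+\eta}\,KC.$$

For small $\eta$, this and (11) give (17). ■
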